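# A One-Move Proof of the Optimal Partitioning Theorem for Classification and Regression Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou's optimal partitioning theorem concerns splitting the finite alphabet of a feature into *K* bins. It states that in any split of least expected loss, each letter of positive probability lies in a bin whose centroid is nearest to it in divergence. We prove the theorem by moving one letter and leaving the output labels unchanged. The proof is a single line with two inequalities. It covers every *K*, every choice of centroids, and every loss function for which centroids exist with finite expected loss. It constructs no nearest neighbor partition, computes no new centroid, and uses no convexity. The ingredients are classical, and the contribution is their economy. We also show that, outside degenerate cases, the one comparison of partitions used in the proof cannot be omitted.**

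***Index Terms*—Clustering, decision trees, divergence, impurity, nearest neighbor condition.**

## I. Introduction

A DECISION tree predicts a random variable $Y$ by asking a sequence of questions about observed features. When a feature $X$ takes $N$ unordered values, or letters, a question about $X$ sorts the letters into $K$ bins, one for each child of the current node. The designer wants the sorting that allows $Y$ to be predicted with the least expected loss.

For example, let $X$ be a character of English text and $Y$ the sound that it represents. With 26 characters and two bins there are already $2^{26}$ assignments. It is therefore useful to know in advance what a best assignment looks like.

In 1958, Fisher showed that for scalar $Y$ and squared error one may order the letters by conditional mean and cut the resulting list [1]. In 1984, Breiman *et al.* obtained the corresponding result for two classes and a concave impurity [2, Theorem 4.5].

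In 1991, Chou treated arbitrary loss functions and any number of bins [3]. He attached a divergence to each loss and showed that every optimal partition sends each letter of positive probability to a nearest centroid. His proof follows one iteration of the generalized Lloyd algorithm [4], [5], in which all letters are reassigned and all centroids are then recomputed. Burshtein *et al.* [6] and Coppersmith *et al.* [7] gave related hyperplane descriptions for concave impurities.

A second line of work moves one point at a time, as in Hartigan's clustering method [8]. Telgarsky and Vattani [9], Slonim *et al.* [10], and Li *et al.* [11] analyze such moves through exact formulas, valid for squared error or Bregman divergences. Nguyen and Nguyen [12] move a fraction of a letter, differentiate, and then appeal to concavity.

The proof given here takes the single move from Hartigan and the fixed labels from Lloyd. Neither idea is ours, and for $K$-means the remark that a misplaced point can profitably be moved is folklore. Our point is that this remark is a complete proof of Chou's theorem in its full generality. It also has fewer steps than the shortest earlier argument known to us, which we write out for comparison.

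Section II gives the definitions. Section III proves the theorem and recovers Chou's algorithm. Section IV compares the proof with earlier ones, and Section V concludes.

## II. Impurity and Divergence

We use the definitions of [3]. Fix the node to be split, and condition all probabilities and expectations on reaching it. The feature $X$ takes values in a finite alphabet $A$ of $N$ letters. Predicting $y$ by an output $\hat y$ costs $\ell(y,\hat y)$, where the outputs range over an arbitrary set.

For $B\subseteq A$, write $P(B)$ for the probability that $X\in B$. If $P(B)>0$, the *impurity* of $B$ is

$$
i(B)=\min_{\hat y}E[\ell(Y,\hat y)\mid X\in B]. \tag{1}
$$

Any output attaining the minimum is a *centroid* of $B$. Our only assumption, implicit in [3], is that these expectations exist in $(-\infty,+\infty]$ and that the minima are attained and finite. If $P(B)=0$, every output counts as a centroid, and terms weighted by $P(B)$ are zero.

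We write $x$ for the set $\{x\}$. The *divergence* of an output from a letter of positive probability is its excess loss on that letter,

$$
d(x,\hat y)=E[\ell(Y,\hat y)\mid X=x]-i(x). \tag{2}
$$

A *$K$-ary partition* is a map $\alpha:A\to\{0,\dots,K-1\}$, with bins $A_k=\alpha^{-1}(k)$. As in [3], bins may be empty. The *average impurity* of $\alpha$ is

$$
I(\alpha)=\sum_{k=0}^{K-1}P(A_k)\,i(A_k), \tag{3}
$$

and $\alpha$ is *optimal* if it minimizes $I$.

## III. Optimal Partitioning by One Move

Let $\alpha$ be optimal, and label each bin $A_k$ with a centroid $\mu_k$. Take a letter $x\in A_k$ with $P(x)>0$, and any bin $j$. Move $x$ to bin $j$, keep the labels, and call the new partition $\alpha'$. Then

$$
I(\alpha)\;\le\;I(\alpha')\;\le\;E\big[\ell(Y,\mu_{\alpha'(X)})\big]\;=\;I(\alpha)+P(x)\big[d(x,\mu_j)-d(x,\mu_k)\big]. \tag{4}
$$

The first inequality is the optimality of $\alpha$. The second is definition (1), applied to each bin of $\alpha'$. The equality holds because the expected loss was $I(\alpha)$ before the move, and the prediction has changed only on the event $X=x$, from $\mu_k$ to $\mu_j$. Hence $d(x,\mu_k)\le d(x,\mu_j)$.

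This completes the proof of the following statement.

*Theorem (Nearest Neighbor Condition, Chou [3]):* Let $A$ be finite, let $K\ge2$, and let $\ell$ be any loss satisfying the assumption of Section II. Let $\alpha$ be an optimal $K$-ary partition, and let $\mu_0,\dots,\mu_{K-1}$ be any centroids of its bins. Then every $x\in A_k$ with $P(x)>0$ satisfies

$$
d(x,\mu_k)=\min_j d(x,\mu_j).
$$

Three remarks describe the scope of (4).

1) *Local optima.* Optimality was used only against $\alpha'$. The conclusion therefore holds for any partition that no move of a single letter improves.

2) *Infinite losses.* The divergence $d(x,\mu_k)$ is finite, because $x$ has positive probability and $\mu_k$ has finite expected loss on $A_k$. Thus (4) never subtracts infinities, even if $d(x,\mu_j)=+\infty$.

3) *Nonempty bins.* The theorem remains true if only partitions with $K$ nonempty bins are allowed. If $x$ shares its bin, then $\alpha'$ is allowed and (4) applies. If $x$ is alone, then $\mu_k$ is a centroid of $x$, so $d(x,\mu_k)=0\le d(x,\mu_j)$.

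As an example, take squared error with $E\|Y\|^2<\infty$, and put $\mu(x)=E[Y\mid X=x]$. Then $d(x,\hat y)=\|\mu(x)-\hat y\|^2$, and the theorem places each $x\in A_k$ of positive probability in the half-spaces

$$
\mu(x)\cdot(\mu_j-\mu_k)\le\tfrac12\big(\|\mu_j\|^2-\|\mu_k\|^2\big),\qquad j\ne k.
$$

For the log likelihood loss, $d(x,\mu_k)$ is the relative entropy of the class distribution given $x$ with respect to $\mu_k$. By the second remark, the centroids may have zero components.

Chou's proof also yields his algorithm, and nothing is lost here in that respect. The last two steps of (4) do not use optimality, and they apply equally when several letters move. Thus for any partition $\alpha$ with centroids $\mu_k$, and any partition $\gamma$,

$$
I(\gamma)\le I(\alpha)+\sum_{x:P(x)>0}P(x)\big[d(x,\mu_{\gamma(x)})-d(x,\mu_{\alpha(x)})\big]. \tag{5}
$$

*Algorithm (Chou [3], with ties left in place):* Compute a centroid for each bin. Move each letter of positive probability to a bin with a nearest centroid, unless it is already in one. Repeat until no letter moves.

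By (5), each round that moves a letter strictly lowers $I$, so no partition recurs. The algorithm therefore stops within $K^N$ rounds, at a partition satisfying the nearest neighbor condition. That partition need not be optimal.

## IV. Comparison with Earlier Proofs

### A. Reassigning Every Letter

The proof in [3] first rewrites average impurity in terms of average divergence [3, (8)–(13)]. It then builds a nearest neighbor partition, forms the centroids of that partition, and shows that they minimize average divergence. Two chains of inequalities give a contradiction [3, (14)–(18)]. Only the case $K=2$ is written out.

Much of this can be removed by the standard device of minimizing jointly over partitions and labels. See [13] for its history, and [14, Lemma 1] for a recent use with absolute error. The result is the shortest earlier route that we know for an arbitrary loss.

Put $L(x,\hat y)=E[\ell(Y,\hat y)\mid X=x]$. Given an optimal $\alpha$ with centroids $\mu_k$, construct a partition $\alpha^*$ that sends every letter of positive probability to a nearest $\mu_j$. Then

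$$
I(\alpha)\le I(\alpha^*)\le\sum_xP(x)\min_jL(x,\mu_j)\le\sum_xP(x)L(x,\mu_{\alpha(x)})=I(\alpha). \tag{6}
$$

Equality must hold throughout. Since the two sums are ordered term by term, their terms must agree, and the theorem follows.

Compared with (6), the proof (4) omits three steps:

1) the construction of $\alpha^*$;
2) the third inequality;
3) the passage from equal sums to equal terms.

One can instead finish the joint minimization by saying that a separable sum is minimal only when each of its terms is. Proving that assertion means changing one term, and (4) is what remains when this is done directly, without the joint problem.

The shorter proof also gives more. Because $\alpha^*$ may differ from $\alpha$ in many letters, (6) does not yield the first remark of Section III. Moreover, reassigning every letter can empty a bin that holds several. For instance, let $Y=X$ be uniform on $\{-3,-2,2,3\}$, with squared error and bins $\{-3\},\{-2,2\},\{3\}$. The centroids are $-3,0,3$, and both letters leave the middle bin. If empty bins are forbidden, (6) therefore needs a further argument to refill them.

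### B. Recomputing Centroids After One Move

The single-move analyses in [9]–[11] calculate $I(\alpha')-I(\alpha)$ exactly. The closest to our argument is [11, Lemma 4.1]. For Bregman divergences, it expresses this difference as the last term of (4) minus two nonnegative corrections, which account for the shifts of the two centroids. The calculation relies on centroids being means. The theorem needs only the sign of the corrections, and definition (1) supplies that sign for every loss.

The argument of [12, Theorem 1] treats differentiable concave impurities, with an additional penalty on bin probabilities. It takes a derivative along a fractional move and uses a chord inequality to pass to the whole move. For impurities arising from a loss, the second inequality of (4) replaces both steps.

### C. The Remaining Comparison Is Needed

The proof (4) compares $\alpha$ with just one other partition. We now check that this partition cannot be avoided.

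Fix a partition $\alpha$ with $K$ nonempty bins, a letter $x$ that shares its bin $A_k$, and a bin $j\ne k$. Let $\alpha'$ be the result of moving $x$ to bin $j$. Give $x$ half the probability of each other letter, set $Y=\alpha'(X)$, and use the misclassification loss with outputs $0,\dots,K-1$.

Each bin $A_m$ then has the unique centroid $\mu_m=m$, and $x$ is the only misclassified letter. Hence

$$
I(\alpha)=P(x),\qquad d(x,\mu_k)=1>0=d(x,\mu_j).
$$

Now let $\gamma$ be any $K$-ary partition. If some bin of $\gamma$ mixes two classes, then every labeling misclassifies a letter, so $I(\gamma)\ge P(x)=I(\alpha)$. If no bin does, then $\gamma$ is $\alpha'$ with its bins renumbered, because there are $K$ nonempty classes and only $K$ bins. We have shown the following.

*Proposition (Necessity of the Move):* Let $\alpha$ have $K$ nonempty bins, let $x\in A_k$ with $|A_k|\ge2$, and let $j\ne k$. There is a classification problem in which $I(\alpha)\le I(\gamma)$ for every $K$-ary partition $\gamma$ other than $\alpha'$ and its renumberings, and yet $d(x,\mu_k)>d(x,\mu_j)$.

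Thus, among all the comparisons that make up the optimality of $\alpha$, the one used in (4) implies $d(x,\mu_k)\le d(x,\mu_j)$ by itself, while all the others together do not.

## V. Summary and Conclusion

We proved Chou's theorem, for every $K$ and every loss whose centroids exist with finite expected loss, from one comparison of partitions and the definition of impurity. The same two steps that bound the effect of one move give the descent property of his algorithm.

The saving over the original proof and the derivative-based proof is substantial. The saving over the condensed argument (6) is necessarily small, since (6) is already short, and it consists of the three steps listed in Section IV-A. The proposition shows that the hypothesis used cannot be reduced further, although it is not a formal bound on proof length. We know of no source that records (4) for arbitrary losses, but so short an argument may well have been noticed before.

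## References

[1] W. D. Fisher, "On grouping for maximum homogeneity," *J. Amer. Statist. Assoc.*, vol. 53, pp. 789–798, 1958.

[2] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone, *Classification and Regression Trees.* Belmont, CA: Wadsworth, 1984.

[3] P. A. Chou, "Optimal partitioning for classification and regression trees," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 13, no. 4, pp. 340–354, 1991.

[4] S. P. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inform. Theory*, vol. IT-28, pp. 129–137, 1982.

[5] Y. Linde, A. Buzo, and R. M. Gray, "An algorithm for vector quantizer design," *IEEE Trans. Commun.*, vol. COM-28, pp. 84–95, 1980.

[6] D. Burshtein, V. Della Pietra, D. Kanevsky, and A. Nádas, "Minimum impurity partitions," *Ann. Statist.*, vol. 20, no. 3, pp. 1637–1646, 1992.

[7] D. Coppersmith, S. J. Hong, and J. R. M. Hosking, "Partitioning nominal attributes in decision trees," *Data Mining and Knowledge Discovery*, vol. 3, pp. 197–217, 1999.

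[8] J. A. Hartigan, *Clustering Algorithms.* New York: Wiley, 1975.

[9] M. Telgarsky and A. Vattani, "Hartigan's method: $k$-means clustering without Voronoi," in *Proc. 13th Int. Conf. Artificial Intelligence and Statistics*, 2010, pp. 820–827.

[10] N. Slonim, E. Aharoni, and K. Crammer, "Hartigan's $K$-means versus Lloyd's $K$-means: Is it time for a change?" in *Proc. 23rd Int. Joint Conf. Artificial Intelligence*, 2013, pp. 1677–1684.

[11] M. Li, M. R. Metel, and A. Takeda, "Modified $K$-means algorithm with local optimality guarantees," in *Proc. Int. Conf. Machine Learning*, 2025; arXiv:2506.06990.

[12] T. Nguyen and T. Nguyen, "Minimizing impurity partition under constraints," arXiv:1912.13141.

[13] H.-H. Bock, "Origins and extensions of the $k$-means algorithm in cluster analysis," *Electronic J. History of Probability and Statistics*, vol. 4, no. 2, 2008.

[14] P. Yu, Y. Chen, C. Xu, A. Bifet, and J. Read, "Binary split categorical feature with mean absolute error criteria in CART," arXiv:2511.08470, 2025.
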